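# Second-Order Optimality of Gradient Tracking Depends on How the Objective Is Split

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient tracking is designed to make a network behave like one machine running gradient descent, however the objective is divided among the agents. We show that this principle fails for second-order optimality, and we determine where it fails. On every connected network, a real analytic objective can be split into local functions with Lipschitz gradients so that, for every small stepsize, gradient tracking converges to a nondegenerate saddle from an open set of initial states. In dimension $d$, the trap survives $\exp(\Omega(\eta^4d))$ random perturbations of any radius at stepsize $\eta$. Conversely, a stepsize of order $d^{-1/4}$, up to logarithms, escapes under every splitting. The worst-case escape time of perturbed gradient tracking is therefore $\tilde\Theta(d^{1/4})$ as a function of dimension. We also locate the critical stepsize for every degree of smoothness of the local Hessians.

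## 1 Introduction

Consider $m$ agents who communicate over a connected graph and wish to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$

where only agent $i$ knows $f_i$. The first-order guarantees of gradient tracking do not depend on how $f$ is split: it suffices that the local gradients be Lipschitz. Saddle points are a feature of $f$ alone, so it is natural to ask:

*If gradient descent escapes the saddles of $f$, does gradient tracking escape them under every such splitting of $f$?*

The question arises from the analysis of Perturbed Decentralized Gradient Tracking (PDGT) by Tziotis, Caramanis and Mokhtari [1]. They assume Lipschitz local Hessians, but their escape argument (Lemma 15 there) uses only the Hessian of $f$. The argument needs a stepsize of order $1/d$, and they ask whether the resulting linear dependence on $d$ can be reduced. We show that, at the generality of their argument, a power of $d$ is unavoidable and the right power is $1/4$.

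**Contributions.** Let $L$ bound the Lipschitz constants of the $\nabla f_i$, let $L_2$ bound that of $\nabla^2f$, and let $M\le\infty$ bound those of the $\nabla^2f_i$. Let $g$ be the spectral gap and $\gamma$ the negative curvature to be detected. Our results are governed by the *effective dimension*

$$D=\min\Big\{d,\ \Big(\frac{\gamma M}{LL_2}\Big)^2\Big\}.\tag{2}$$

1. For $M=\infty$, a strict saddle of an analytic $f$ can attract gradient tracking at every small stepsize, on every network (Theorem 1). The construction also traps EXTRA and exact diffusion.
2. With stepsize $\tilde\Theta(L^{-1}\min\{g^2,gD^{-1/4}\})$, perturbed gradient tracking escapes under every splitting (Theorem 2).
3. The factor $gD^{-1/4}$ is sharp up to logarithms on networks such as lazy rings. For $M=\infty$, every tuning with $\eta\lesssim g^2/L$ needs $\Omega(\frac{L}{\gamma g}d^{1/4}\log d)$ rounds to escape (Theorem 3).
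4. An $(\epsilon,\sqrt{L_2\epsilon},\rho)$-second-order stationary point is found in $\tilde O\big(\frac{L\Delta}{\epsilon^2}(\frac1{g^2}+\frac{D^{1/4}}g)\big)$ rounds, where $\Delta$ bounds the initial optimality gap (Theorem 4). At this accuracy, the bound of [1] is of order $d\Delta/(g^2\epsilon^4)$.

The lower bounds concern these recursions, not all decentralized algorithms. A method that averages the gradients to high accuracy before every step emulates a centralized method and avoids the trap, at the price of an inner consensus loop.

### 1.1 Related Work

**Centralized settings.** Gradient descent with small steps avoids the strict saddles of a $C^2$ function from almost every starting point [2]. With perturbations, it escapes in time polylogarithmic in $d$ [3], and a logarithm is necessary [4]. Perturbed SGD keeps the polylogarithmic dependence when the sample gradients and only the *average* Hessian are Lipschitz [5]. These are our smoothness assumptions with $M=\infty$, so our results separate gradient tracking from SGD. Adversarial gradient errors are known to create false minima near saddles [6]. Here there is no adversary, and all gradients are exact.

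**First-order optimality in decentralized settings.** Gradient tracking [7, 8], EXTRA [9] and exact diffusion [10] remove the bias caused by heterogeneous local functions. Nonconvex rates appear in [11, 12]. Hong et al. [13] show that decentralized methods can diverge when the local gradients are not Lipschitz. Our examples have Lipschitz local gradients, and the iterates converge linearly.

**Second-order optimality in decentralized settings.** Almost sure saddle avoidance is known for gradient tracking [14], primal-dual methods [15] and EXTRA [16], with twice differentiable local functions. Theorem 1 shows that, for gradient tracking and EXTRA, this hypothesis cannot be moved to the average. Finite-time guarantees appear in [1, 17, 18]. In particular, Xian and Huang [18] obtain $\tilde O(\epsilon^{-3})$ complexity for a stochastic method, so we do not claim polylogarithmic dimension dependence for smooth local functions as new in itself. To our knowledge, the trap, the threshold $D^{-1/4}$ and the matching bounds are new. Our upper bound builds on the localization, coupling and volume arguments of [3, 5], and on a potential of the type used in [1, 11].

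## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. For a stack $\mathbf x=(x_1,\dots,x_m)$, let $\bar x$ be its average, $\mathbf x_\perp=(x_i-\bar x)_i$, and $\|\mathbf x\|^2=\frac1m\sum_i|x_i|^2$. For matrices, $\|\cdot\|$ is the operator norm.

**Assumption 1.** *Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is bounded below.*

**Assumption 2.** *The Hessian $\nabla^2f$ is $L_2$-Lipschitz, and each $\nabla^2f_i$ is $M$-Lipschitz. The value $M=\infty$ is allowed and imposes no condition on the $f_i$.*

**Assumption 3.** *The mixing matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and $\sigma=\|W-\mathbf 1\mathbf 1^\top/m\|<1$.*

Throughout, $m\ge2$, $g=1-\sigma$, $\kappa=L/\gamma\ge1$, and

$$\beta=\eta L/g$$

is the normalized stepsize.

**Definition 1.** *A stack $\mathbf x$ is an $(\epsilon,\gamma,\rho)$-second-order stationary point if $|\nabla f(\bar x)|\le\epsilon$, $\nabla^2f(\bar x)\succeq-\gamma I$ and $\|\mathbf x_\perp\|\le\rho$.*

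The definition in [1] evaluates local derivatives at local iterates. For finite $M$, ours implies it with accuracies $(\epsilon+L\rho,\gamma+M\rho,\rho)$.

For the lower bounds, fix an eigenvector $\chi$ of $W$ for its second largest eigenvalue $\lambda_2$, scaled so that $\max_i|\chi_i|=1$. Set

$$A_W=7\max\{(1-\lambda_2)^2/g^2,\ \|\chi\|^{-2}\}.$$

This is finite for every $W$. For the lazy random walk on a ring or hypercube of any size, one can take $A_W\le14$. The constants $c,C>0$ depend only on $A_W$, while $c_0$ is a sufficiently small absolute constant.

## 3 Perturbed Gradient Tracking

With $\mathbf G^t=(\nabla f_i(x_i^t))_i$, one round of gradient tracking is

$$\mathbf x^{t+1}=W\mathbf x^t-\eta\mathbf y^t,\qquad \mathbf y^{t+1}=W\mathbf y^t+\mathbf G^{t+1}-\mathbf G^t.\tag{3}$$

A *state* is a pair $(\mathbf x,\mathbf y)$ with $\bar y=\bar G$, an identity that (3) preserves. Its *network error* is

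$$N=\|\mathbf x_\perp\|+\frac{2\eta}g\|\mathbf y_\perp\|.$$

The *exact start* at $x$ is the state with $x_i=x$ and $y_i=\nabla f(x)$ for all $i$.

**The escape phase.** This is Phase II of [1], with parameters $(\eta,R,T,B)$ and $B>0$. Given $\tilde x$, the agents draw a common $\xi$ uniformly from the ball of radius $R$. They run $T$ rounds of (3) from a state with $\bar x^0=\tilde x+\xi$, which is the exact start unless we say otherwise. The phase *escapes* if

$$f(\bar x^T)\le f(\tilde x)-B.$$

The test in [1] adds nonnegative disagreement terms to $f$. For an input in exact consensus, failure in our sense therefore implies failure of that test.

**The periodic method.** To obtain a complete algorithm without stopping tests, begin from an exact start and repeat the following epoch $J$ times.

1. Draw a common $\xi$. Replace $(x_i,y_i)$ by $(x_i+\xi,\ y_i+\nabla f_i(x_i+\xi)-\nabla f_i(x_i))$.
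2. Run $K$ rounds of (3) with stepsize zero.
3. Run $T$ rounds of (3) with stepsize $\eta$.

Select a uniformly random epoch and a uniformly random time in $\{\lceil T/2\rceil,\dots,T-1\}$ within its third step. Average that iterate by gossip to accuracy $\rho$ and output it.

## 4 Theoretical Results

We write $x=(w,z)\in\mathbb R\times\mathbb R^{d-1}$, with $d\ge2$. The first result answers the question of the introduction.

**Theorem 1.** *Let $\gamma\le cL$. There are local functions satisfying Assumptions 1 and 2 with $M=\infty$ whose average is real analytic and has*

$$f(0)=0,\qquad\nabla f(0)=0,\qquad\nabla^2f(0)=\operatorname{diag}(-\gamma,\gamma,\dots,\gamma).$$

*For every $0<\eta\le cg^2/L$, there is $\alpha\in[c\beta^2,1]$ such that the following hold for these functions.*

*(i) From the exact start at any point with $|w|<\alpha|z|$, and from every state in a neighborhood of it, all agents converge linearly to the saddle $0$.*

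*(ii) For all $R,T,B$, the escape phase at $\tilde x=0$ escapes with probability at most $2e^{-\alpha^2d/8}$.*

*(iii) Beginning at $0$, perturb the current average $J$ times, with arbitrary radii. Follow each perturbation by an exact start and at least $1/(\eta\gamma)$ rounds. With probability at least $1-4Je^{-\alpha^2d/128}$, no iterate is a $(\gamma^2/L_2,\gamma/2,\rho)$-second-order stationary point for any $\rho$.*

Thus the method is trapped when $\beta\gg d^{-1/4}$. The next result shows that no splitting can trap it below this scale. For $\delta\in(0,1/2]$, set

$$\iota=50+4\log\frac{d\kappa}\delta,\quad S=\frac{c_0\gamma}{L_2\iota^2},\quad R=\frac S{20},\quad B=\gamma S^2,\quad T=\Big\lceil\frac\iota{\eta\gamma}\Big\rceil,\quad \nu=\frac{\beta\delta S}{\sqrt d}.\tag{4}$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold, the parameters are given by (4), and*

$$\beta\le c_0\min\big\{g,\ 1/\iota,\ \sqrt{\delta/\iota}\;D^{-1/4}\big\}.\tag{5}$$

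*If $\lambda_{\min}(\nabla^2f(\tilde x))\le-\gamma$, the escape phase escapes with probability at least $1-\delta$. The initial state may be any state, possibly depending on $\xi$, with $\bar x^0=\tilde x+\xi$ and $N_0\le\nu$.*

With the largest stepsize allowed by (5) and constant $\delta$, the phase lasts

$$T=\tilde O\Big(\kappa\Big(\frac1{g^2}+\frac{D^{1/4}}g\Big)\Big)$$

rounds. Under the assumptions of [1] we have $M=L_2$ and $D\le1$, so the dependence on $d$ is polylogarithmic. This remains true when $M$ is as large as $\kappa L_2$. For rougher splittings, the factor $D^{1/4}$ is needed.

**Theorem 3.** *Let $\gamma\le cL$ and $\eta\le cg^2/L$.*

*(i) Let $M=\infty$ and $d\ge144$. Suppose that $(\eta,R,T,B)$ escapes with probability at least $1/2$, on every instance, from every stationary point with $\lambda_{\min}(\nabla^2f)\le-\gamma$. Then*

$$\beta\le Cd^{-1/4}\qquad\text{and}\qquad T\ge c\,\frac{\kappa\,d^{1/4}\log d}{g}.$$

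*(ii) Let $M\ge2L_2$ and $\eta\gamma T\ge1$. Write $B=\gamma S_*^2$, and suppose that $4R\le S_*\le\gamma/L_2$. If*

$$\beta^2\ge C\cdot\eta\gamma T\cdot\frac{\gamma}{L_2S_*}\cdot D^{-1/2},\tag{6}$$

*then some instance has a point $\tilde x$ with $|\nabla f(\tilde x)|\le\gamma^2/L_2$ and $\lambda_{\min}(\nabla^2f(\tilde x))=-\gamma$ from which the escape probability is at most $1/10$.*

For the parameters (4), the right side of (6) is $O(\iota^3D^{-1/2})$. The two thresholds therefore agree up to logarithms. Part (i) shows that, for $M=\infty$, no other radius, duration or test level does better.

Finally, we bound the total cost.

**Theorem 4.** *Suppose that Assumptions 1–3 hold, $\epsilon\le L^2/L_2$, and $\Delta\ge\max\{f(x^0)-\inf f,\ \epsilon^{3/2}/\sqrt{L_2}\}$. Run the periodic method with $\gamma=\sqrt{L_2\epsilon}/2$, $\delta=1/2$, the parameters (4), equality in (5), $J=\lceil100\Delta/B\rceil$ and a suitable $K=\tilde O(1/g)$. With probability at least $0.9$, it outputs an $(\epsilon,\sqrt{L_2\epsilon},\rho)$-second-order stationary point. The number of communication rounds is*

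$$\tilde O\Big(\frac{L\Delta}{\epsilon^2}\Big(\frac1{g^2}+\frac{D^{1/4}}g\Big)\Big).$$

## 5 An Illustrative Example

This section gives intuition only. Take two agents with

$$f_{1,2}=f\pm\tfrac L8\,w\,(|x|+|w|),\qquad f\approx\tfrac\gamma2(|z|^2-w^2).$$

As $z$ contracts, the term $w|x|$ makes the local gradients drift in opposite directions along the $w$-axis. The trackers lag behind this drift. The agents therefore sit at $\bar w\pm p$, with $p\approx\beta^2\gamma|z|/(8L)$.

The terms $\pm\frac L8w|w|$ cancel in $f$, but the agents differentiate them at different points. Their contribution to the average gradient is

$$\tfrac L8\big(|\bar w+p|-|\bar w-p|\big).$$

For $|\bar w|\ge p$, this is a restoring force of order $\beta^2\gamma|z|$. It exceeds the repulsion $\gamma|\bar w|$ throughout a cone of aperture about $\beta^2$. A random perturbation has $|w|/|z|\approx d^{-1/2}$, so it lands inside the cone when $\beta\gg d^{-1/4}$.

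The disagreement does tend to zero, but only as fast as the distance to the saddle. This is why the trap persists.

## 6 Conclusion and Future Work

The second-order behavior of gradient tracking depends on the splitting, even when its first-order guarantees do not. The worst-case cost is the fourth root of the effective dimension (2).

Our lower bounds use a constant stepsize in the range $\eta\lesssim g^2/L$ and a common perturbation applied occasionally. We do not know the sharp exponent when agents add independent noise in every round. For EXTRA and exact diffusion, we prove the trap but no matching escape theorem.

## References

[1] I. Tziotis, C. Caramanis, A. Mokhtari. Second-order optimality in non-convex decentralized optimization via perturbed gradient tracking. NeurIPS, 2020.

[2] J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.

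[3] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.

[4] M. Simchowitz, A. El Alaoui, B. Recht. On the gap between strict-saddles and true convexity. arXiv:1704.04548.

[5] C. Jin, P. Netrapalli, R. Ge, S. Kakade, M. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. arXiv:1902.04811.

[6] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Defending against saddle point attack in Byzantine-robust distributed learning. ICML, 2019.

[7] P. Di Lorenzo, G. Scutari. NEXT: in-network nonconvex optimization. IEEE Trans. Signal Inf. Process. Netw., 2016.

[8] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J. Optim., 2017.

[9] W. Shi, Q. Ling, G. Wu, W. Yin. EXTRA: an exact first-order algorithm for decentralized consensus optimization. SIAM J. Optim., 2015.

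[10] K. Yuan, B. Ying, X. Zhao, A. Sayed. Exact diffusion for distributed optimization and learning, Part I. IEEE Trans. Signal Process., 2019.

[11] H. Sun, S. Lu, M. Hong. Improving the sample and communication complexity for decentralized non-convex optimization. ICML, 2020.

[12] S. Alghunaim, K. Yuan. A unified and refined convergence analysis for non-convex decentralized learning. IEEE Trans. Signal Process., 2022.

[13] M. Hong, S. Zeng, J. Zhang, H. Sun. On the divergence of decentralized non-convex optimization. arXiv:2006.11662.

[14] A. Daneshmand, G. Scutari, V. Kungurtsev. Second-order guarantees of distributed gradient algorithms. arXiv:1809.08694.

[15] M. Hong, M. Razaviyayn, J. Lee. Gradient primal-dual algorithm converges to second-order stationary solution for nonconvex distributed optimization over networks. ICML, 2018.

[16] L. Qin, Y. Pu. Convergence analysis of EXTRA in non-convex distributed optimization. arXiv:2503.11104.

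[17] S. Vlaski, A. Sayed. Distributed learning in non-convex environments, Part II. IEEE Trans. Signal Process., 2021.

[18] W. Xian, H. Huang. Finding local minima efficiently in decentralized optimization. NeurIPS, 2023.

[19] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

# Supplementary Material

Auxiliary notation in Sections 7 and 8 is local to each section.

## 7 Convergence to a Strict Saddle

### 7.1 The instance

Let $0<\lambda\le\gamma\le L/4$ and $\tau\ge0$. Write $\langle v\rangle=\sqrt{\tau^2+|v|^2}$ and define

$$U(w)=\frac{\gamma^3}{L_2^2}\Big(\cos\frac{L_2w}\gamma-1\Big),\qquad f=U(w)+\frac\lambda2|z|^2,$$

$$h=\frac L8\,w\,\big(\langle x\rangle+\langle w\rangle\big),\qquad f_i=f+\chi_ih.\tag{7}$$

Since $\sum_i\chi_i=0$, the average of the $f_i$ is $f$. We have $|U'(w)|\le\gamma|w|$, $|U''|\le\gamma$, $|U'''|\le L_2$ and $U(w)\ge-\gamma w^2/2$.

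**Lemma 1.** *The instance (7) satisfies Assumptions 1 and 2 with $M=L_2+3L/(2\tau)$.*

*Proof.* Let $\tau>0$. Along a unit-speed line, $s=\langle x\rangle$ satisfies $|s'|\le1$, $|s''|\le1/s$ and $|s'''|\le3/s^2$. So does $s=\langle w\rangle$. Since $|w|\le s$, we get $|(ws)''|\le3$ and $|(ws)'''|\le6/\tau$. The norm of a symmetric multilinear form is attained on the diagonal. Hence $\nabla h$ is $(3L/4)$-Lipschitz and $\nabla^2h$ is $(3L/(2\tau))$-Lipschitz. The first bound passes to the limit $\tau=0$. ∎

### 7.2 An invariant cone

We treat any method whose iterates satisfy

$$\bar x^{t+1}=\bar x^t-\eta\bar G^t,\qquad \mathbf x^t_\perp=\mathbf r^t-\eta\sum_{j=1}^{t-1}K_j(\mathbf G^{t-j}-\mathbf G^{t-j-1}).\tag{8}$$

Here $\mathbf r^t$ carries the initial disagreement. We assume that the $m\times m$ matrices $K_j$ obey, for some $A,n_0\ge1$,

$$K_j\mathbf 1=0,\quad K_j\chi=k_j\chi,\quad k:=\sum_{j\ge1}k_j>0,\quad\sum_{j\ge1}\|K_j\|e^{j/n_0}\le Ak,\quad\|\chi\|^2\ge\frac1A.\tag{9}$$

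Let $\Pi=I-\mathbf 1\mathbf 1^\top/m$. Unrolling (3) gives (8) with

$$K_j=jW^{j-1}\Pi,\qquad\mathbf r^t=W^t\mathbf x^0_\perp-\eta tW^{t-1}\mathbf y^0_\perp,\qquad k=(1-\lambda_2)^{-2}.$$

Take $n_0=2/g$. Since $\sigma e^{g/2}\le1-g/2$, the weighted sum in (9) is at most $4\sqrt e/g^2\le7/g^2$. So gradient tracking satisfies (9) with $A=A_W$.

Write $\bar x^t=(w_t,z_t)$ and set

$$Z_t=|z_t|,\qquad\theta=\eta^2L^2k,\qquad\alpha=\frac{\theta\lambda}{2048A\gamma},\qquad F_t=\theta\lambda Z_t=2048A\gamma\alpha Z_t.$$

For gradient tracking, $\beta^2/A_W\le\theta\le\beta^2$.

**Lemma 2.** *There is $b=b(A)>0$ with the following property. Suppose that (7)–(9) hold, $\max\{\gamma/L,\eta Lk,\eta Ln_0\}\le b$, $Z_0>0$, and*

$$|w_0|\le\alpha Z_0,\qquad L\|\mathbf r^t\|\le bF_0e^{-t/n_0}\ \text{ for all }t,\qquad16\tau\le\alpha Z_0e^{-4\eta\lambda T}.$$

*Then for all $t\le T$,*

$$|w_t|\le2\alpha Z_t,\qquad L\|\mathbf x^t_\perp\|\le AF_t,\qquad e^{-4\eta\lambda t}\le Z_t/Z_0\le e^{-\eta\lambda t/2}.\tag{10}$$

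*Moreover, $|w_t|\le\alpha Z_t/4$ for $1/(\eta\gamma)\le t\le T$. If $\tau=0$, then $T$ is arbitrary.*

*Proof.* Dividing all functions by $L$ and multiplying $\eta$ by $L$, we may assume $L=1$. Constants in $O(\cdot)$ depend only on $A$, and $b$ is chosen small relative to them. Note that $\alpha\le\theta\le b^2$. Let $e_1$ be the first coordinate vector.

We argue by induction. Assume the first and third bounds of (10) up to time $t$, and the second before time $t$.

*Step 1: motion of the average.* Let $s$ be any time at which (10) holds. Then $|\bar G^s-\nabla f(\bar x^s)|\le AF_s$ and $|U'(w_s)|\le F_s$. Therefore

$$\bar x^{s+1}=\big(w_s,(1-\eta\lambda)z_s\big)+O(\eta F_s),\qquad1-2\eta\lambda\le\frac{Z_{s+1}}{Z_s}\le1-\frac{\eta\lambda}2.\tag{11}$$

The gradient of $w\langle w\rangle$ does not depend on $z$, and

$$\nabla(w\langle x\rangle)=\big(\langle x\rangle+w^2/\langle x\rangle,\ wz/\langle x\rangle\big).$$

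Evaluate this at $(w_s,uz_s)$ and differentiate in $u\in[1-\eta\lambda,1]$. Since $|w_s|,\tau\le2\alpha Z_s$, the derivative is $Z_s(e_1+O(\alpha))$. With (11) and the Lipschitz continuity of $\nabla h$, this gives

$$\nabla h(\bar x^{s+1})-\nabla h(\bar x^s)=-\eta\lambda Z_s\big(e_1/8+O(\theta)\big).\tag{12}$$

*Step 2: shape of the disagreement.* The stack $\mathbf G^s$ differs from $\mathbf 1\otimes\nabla f(\bar x^s)+\chi\otimes\nabla h(\bar x^s)$ by at most $\|\mathbf x^s_\perp\|$ in norm. For $1\le j<t$ and $s=t-j-1$, equations (9) and (12) thus give

$$-\eta K_j(\mathbf G^{s+1}-\mathbf G^s)=\frac{F_s}k\Big[\frac{k_j}8\,\chi\otimes e_1+\|K_j\|\,O(\theta+\eta k)\Big].$$

By (11) and convexity of the exponential,

$$1\le F_s/F_t\le e^{8bj/n_0}\le1+8be^{j/n_0}.$$

Also $\|\mathbf r^t\|\le bF_t$. Summing in (8) and using (9), we obtain

$$\mathbf x^t_\perp=\pi_t\,\chi\otimes e_1+O(bF_t),\qquad\pi_t=\frac{F_t}{8k}\sum_{j<t}k_j.\tag{13}$$

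Since $|\pi_t|\le AF_t/8$, the second bound of (10) holds at time $t$. Hence (11) holds for $s=t$, which gives the third bound at time $t+1$. For $t\ge t_0:=\lceil n_0\log(2A)\rceil$, condition (9) gives $\sum_{j\ge t}|k_j|\le k/2$, so $\pi_t\ge F_t/16$.

*Step 3: the restoring force.* Put $q_t=|w_t|/(\alpha Z_t)$. By (11),

$$q_{t+1}\le q_t+O(\eta\gamma).\tag{14}$$

Now suppose that $t\ge t_0$ and $q_t\ge1/8$. For small $b$ we have $\pi_t\le256A^2\gamma\alpha Z_t\le\alpha Z_t/16$. On each segment from $\bar x^t$ to $\bar x^t+\chi_i\pi_te_1$, the coordinate $w$ therefore has the sign of $w_t$, and $|w|\ge\alpha Z_t/16\ge\tau$. We have

$$\partial_w^2(w\langle x\rangle)=\frac{3w}{\langle x\rangle}-\frac{w^3}{\langle x\rangle^3},$$

and the same formula holds with $\langle w\rangle$. So $\operatorname{sign}(w_t)\,\partial_w^2h\ge1/8$ on these segments.

By (13), replacing each $x_i^t$ with $\bar x^t+\chi_i\pi_te_1$ changes $\bar G^t$ by $O(bF_t)$. Using $\sum_i\chi_i\,\partial_wh(\bar x^t)=0$, we get

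$$\operatorname{sign}(w_t)\,e_1^\top\bar G^t\ge\frac{\|\chi\|^2\pi_t}8-\gamma(|w_t|+\pi_t)-O(bF_t)\ge\big(16-3-O(b)\big)\gamma\alpha Z_t\ge8\gamma\alpha Z_t.$$

The step in $w$ has size $O(\eta\gamma)\alpha Z_t<|w_t|$, so it does not cross zero. Since $q_t\le2$,

$$q_{t+1}\le\frac{q_t-8\eta\gamma}{1-2\eta\gamma}\le q_t-3\eta\gamma.\tag{15}$$

As $\eta\gamma t_0=O(b)$, inequality (14) keeps $q_t\le3/2$ up to time $t_0$. Afterwards, (14) and (15) give $q_{t+1}\le\max\{1/4,\ q_t-3\eta\gamma\}$. This closes the induction. It also gives $q_t\le1/4$ from time $t_0+\lceil5/(12\eta\gamma)\rceil\le1/(\eta\gamma)$ onward. ∎

Since $4\gamma\alpha^2\le\lambda$, the cone lies above the level of the saddle:

$$|w|\le2\alpha|z|\quad\Longrightarrow\quad f(w,z)\ge\tfrac12(\lambda-4\gamma\alpha^2)|z|^2\ge0.\tag{16}$$

### 7.3 Proofs of Theorems 1 and 3

We use the spherical cap bound [19, Lemma 2.2]. For a unit vector $v$ and $\xi$ uniform in a ball centered at the origin,

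$$\Pr\big(|v^\top\xi|>a|\xi|\big)\le2e^{-a^2d/2}.\tag{17}$$

*Proof of Theorem 1.* Take $\lambda=\gamma$ and $\tau=0$. This instance does not depend on $\eta$.

(i) An exact start has $\mathbf r^t=0$. Since $\sigma e^{1/n_0}<1$, the hypotheses of Lemma 2 also hold at all nearby states. The claim follows from (10).

(ii) If $|\xi_w|\le\alpha|\xi|/2$, then $|\xi_w|\le\alpha|\xi_z|$. Lemma 2 and (16) then give $f(\bar x^t)\ge0$ for all $t$. Apply (17).

(iii) Suppose that $|w|\le\alpha|z|/4$ just before a perturbation, as is true initially. By (17), except with probability $4e^{-\alpha^2d/128}$,

$$|\xi_w|\le\alpha|\xi|/8\qquad\text{and}\qquad|z^\top\xi_z|\le\alpha|z||\xi|/8.$$

In that case $|\xi_z|\ge|\xi|/2$ and $|z+\xi_z|\ge(|z|+|\xi_z|)/2$. It follows that $|w+\xi_w|\le\alpha|z+\xi_z|/2$. By Lemma 2, the run stays in the cone and returns to $|w|\le\alpha|z|/4$ before the next perturbation. Take a union bound over the $J$ perturbations.

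Finally, a point of the cone with $|\nabla f|\le\gamma^2/L_2$ has $|z|\le\gamma/L_2$. It therefore has $|L_2w/\gamma|\le2\alpha<1$, so $U''(w)<-\gamma/2$. ∎

*Proof of Theorem 3.* (i) Theorem 1(ii) forces $\alpha^2d\le12$, so $\beta\le Cd^{-1/4}$.

Next consider the unsplit instance $f_i=f$ with $\lambda=\gamma$, on which (3) is gradient descent. Here $|w_T|\le e^{\eta\gamma T}|\xi_w|$ and $|z_T|\ge e^{-2\eta\gamma T}|\xi_z|$. Escape requires $|w_T|>|z_T|$, and hence $|\xi_w|>e^{-3\eta\gamma T}|\xi|/2$. By (17), success probability $1/2$ forces $e^{6\eta\gamma T}\ge d/12\ge\sqrt d$. Therefore

$$T\ge\frac{\log d}{12\eta\gamma}=\frac{\kappa\log d}{12\beta g},$$

and the claim follows.

(ii) Take $\lambda=1/(\eta T)\le\gamma$ and $\tau=3L/M$. By Lemma 1, the instance is admissible. Let $\tilde x=(0,\tilde z)$ with $|\tilde z|=S_*/2$. This point has the required gradient and curvature, and $f(\tilde x)\le B/8$.

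After the perturbation, $Z_0\ge S_*/4\ge|\xi|$. Also $\alpha\ge c\beta^2/(\eta\gamma T)$. For large $C$, condition (6) therefore implies both $16\tau\le\alpha Z_0e^{-4}$ and $2e^{-\alpha^2d/2}\le1/10$. By (17), Lemma 2 applies with probability at least $9/10$. When it applies, (16) gives $f(\bar x^T)\ge0>f(\tilde x)-B$. ∎

**Remark 1 (other methods).** Lemma 2 uses only (8) and (9), so it covers the following recursions. Let $V=(I+W)/2$, and let $\mu\in(0,1)$ be its eigenvalue on $\chi$.

- EXTRA, $\mathbf x^{t+1}=V(2\mathbf x^t-\mathbf x^{t-1})-\eta(\mathbf G^t-\mathbf G^{t-1})$, has $k=1/(1-\mu)$.
- Exact diffusion, which also applies $V$ to the gradient difference, has $k=\mu/(1-\mu)$.
- Gradient tracking with $s$ gossip steps, $\mathbf x^{t+1}=V^s(\mathbf x^t-\eta\mathbf y^t)$ and $\mathbf y^{t+1}=V^s(\mathbf y^t+\mathbf G^{t+1}-\mathbf G^t)$, has $K_j=jV^{s(j+1)}\Pi$ and $k=\mu^{2s}/(1-\mu^s)^2$.

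For the first two methods, an exact start means $x_i^0=x$ and $x_i^1=x-\eta\nabla f(x)$. Their kernels decay geometrically, because for each $u\in(0,1)$ the roots of $\zeta^2-2u\zeta+u$ have modulus $\sqrt u$. Hence Theorem 1 holds for all three methods, with constants depending on $W$ and $s$.

## 8 Escaping Under Every Splitting

Assume (4) and (5). We take $c_0$ small enough for the finitely many numerical inequalities below. In particular, $\beta\le g/16$ and $\nu\le\beta S$. Put

$$\ell_t=|\bar x^{t+1}-\bar x^t|=\eta|\bar y^t|,\qquad\zeta_t=\bar y^t-\nabla f(\bar x^t),\qquad\Phi_t=f(\bar x^t)+8\beta LN_t^2.$$

Note that $|\zeta_t|\le LN_t$.

### 8.1 Network error and descent

**Lemma 3.** *The iterates of (3) satisfy*

$$N_{t+1}\le(1-g/4)N_t+2\beta\ell_t,\qquad\eta L\sum_{s\le t}N_s\le4\beta N_0+8\beta^2\sum_{s<t}\ell_s,\tag{18}$$

$$\Phi_{t+1}\le\Phi_t-\frac{\ell_t^2}{2\eta}-\eta L^2N_t^2.\tag{19}$$

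*Proof.* With $X_t=\|\mathbf x^t_\perp\|$ and $Y_t=\|\mathbf y^t_\perp\|$, we have

$$X_{t+1}\le\sigma X_t+\eta Y_t,\qquad Y_{t+1}\le\sigma Y_t+L(\ell_t+X_t+X_{t+1}).\tag{20}$$

Hence

$$N_{t+1}\le(\sigma+4\beta)X_t+\frac{2\eta}g\Big(\sigma+\frac g2+\eta L\Big)Y_t+2\beta\ell_t.$$

This gives the first inequality of (18), and summation gives the second.

By convexity, $N_{t+1}^2\le(1-g/4)N_t^2+16\beta^2\ell_t^2/g$. Thus

$$8\beta L(N_{t+1}^2-N_t^2)\le-2\eta L^2N_t^2+128\beta^4\ell_t^2/\eta.$$

Smoothness and Young's inequality give

$$f(\bar x^{t+1})-f(\bar x^t)\le-\Big(\frac34-\frac{\eta L}2\Big)\frac{\ell_t^2}\eta+\eta L^2N_t^2.$$

Adding the last two inequalities proves (19). ∎

### 8.2 Runs that do not escape are short

Fix any $\tilde x$ and define

$$\lambda=\max\{\gamma,-\lambda_{\min}(\nabla^2f(\tilde x))\},\qquad n=\lceil\iota/(\eta\lambda)\rceil\le T,\qquad P=5\iota S.$$

Let $E_t=\Phi_t-f(\tilde x)+\lambda S^2$, which is nonincreasing by (19). Call a run *stuck* if $|\bar x^0-\tilde x|\le R$, $N_0\le\nu$ and $E_n>0$.

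The perturbation can raise $f$ by about $LR^2$, which may be far more than $\lambda S^2$. The next lemma shows that this excess adds little to the length of the path.

**Lemma 4.** *A stuck run satisfies $\sum_{t<n}\ell_t\le P$ and*

$$\Phi_k-f(\tilde x)\le\frac{S^2}{200}\Big(\lambda+\frac1{2\eta k}\Big)\qquad(1\le k\le n).\tag{21}$$

*Proof.* Let $n_1=\lceil1/(\eta L)\rceil\le n$. By (19), some $t<n_1$ has $|\bar y^t|^2/2+L^2N_t^2\le LE_0$. At that time $|\nabla f(\bar x^t)|\le\sqrt{3LE_0}$. Also $|\bar x^t-\bar x^0|\le\sqrt{2\eta n_1E_0}\le2\sqrt{E_0/L}$. So $|\nabla f(\bar x^0)|\le4\sqrt{LE_0}$. Smoothness now gives $E_0\le4S\sqrt{LE_0}+2LS^2$, and hence

$$E_0\le20LS^2.$$

Suppose inductively that $\sum_{s<t}\ell_s\le P$ for some $t\le n$. Then $r_s=|\bar x^s-\tilde x|\le2P$ for $s\le t$. On the ball of radius $2P$ about $\tilde x$, we have $\nabla^2f\succeq-2\lambda I$. Therefore

$$\nabla f(\bar x^s)^\top(\bar x^s-\tilde x)\ge f(\bar x^s)-f(\tilde x)-\lambda r_s^2.$$

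Expanding $r_{s+1}^2$, with $a=1+2\eta\lambda$, gives

$$r_{s+1}^2\le ar_s^2-2\eta\big(\Phi_s-f(\tilde x)\big)+\big[16\eta\beta LN_s^2+4P\eta LN_s+\ell_s^2\big].$$

By (18) and (19), the brackets sum over $s<t$ to at most

$$(320\beta+1200\beta^2\iota^2+40\beta)S^2\le S^2/400.$$

Multiply by $a^{-s-1}$ and sum over $s<k$, where $1\le k\le t$. Since $\Phi$ is nonincreasing and $r_0^2\le S^2/400$,

$$\big(\Phi_k-f(\tilde x)\big)\frac{1-a^{-k}}\lambda\le\frac{S^2}{200}.$$

Together with $a^k\ge1+2\eta\lambda k$, this proves (21) for $k\le t$. In particular,

$$E_k\le S^2\big(2\lambda+1/(\eta k)\big).\tag{22}$$

If $t<n$, divide the steps $0,\dots,t$ among the blocks $[0,n_1)$ and $[k,2k)$, with $k=2^jn_1\le t$. By Cauchy–Schwarz and (19), the first block contributes length at most $\sqrt{2\eta n_1E_0}\le9S$. The block starting at $k$ contributes at most

$$\sqrt{2\eta kE_k}\le S\big(2\sqrt{\eta\lambda k}+3/2\big).$$

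There are at most $1+\log_2(2\iota\kappa)\le\iota$ such blocks, and $\eta\lambda k\le2\iota$. Summing the geometric series gives

$$\sum_{s\le t}\ell_s\le(9+10\sqrt\iota+1.5\iota)S\le P.$$

This completes the induction. ∎

### 8.3 The stuck region is thin

**Lemma 5.** *Suppose that $H=\nabla^2f(\tilde x)$ has $\lambda_{\min}(H)=-\lambda\le-\gamma$, with unit eigenvector $v$. Let two stuck runs have initial averages differing by $\mu v$, with $\mu>0$. Then*

$$\mu\le6Pe^{-\iota/2}+48\beta^2P.\tag{23}$$

*If also $\beta^2\le LL_2/(\gamma M)$, then*

$$\mu\le6Pe^{-\iota/2}+16\beta\nu.\tag{24}$$

*Proof.* Mark the second run by primes and put $u_t=\bar x^t-\bar x'^t$. By Lemma 4, both averages stay within $2P$ of $\tilde x$. Hence

$$u_{t+1}=(I-\eta H)u_t+b_t,\qquad|b_t|\le2\eta L_2P|u_t|+\eta|\zeta_t-\zeta'_t|.$$

Let $\Lambda=1+\eta\lambda=\|I-\eta H\|$, and set

$$Q=\sum_{t<n}\Lambda^{-t}|b_t|,\qquad Q_1=\eta\sum_{t<n}\Lambda^{-t}|\zeta_t-\zeta'_t|.$$

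Unrolling the recursion gives $|u_t-\Lambda^t\mu v|\le\Lambda^tQ$ for $t\le n$. Since $|u_n|\le4P$, $\Lambda^n\ge e^{\iota/2}$ and $2\eta L_2Pn\le20c_0$, it follows that

$$\Lambda^{-t}|u_t|\le\mu+Q,\qquad\mu\le Q+4Pe^{-\iota/2},\qquad Q\le20c_0(\mu+Q)+Q_1.\tag{25}$$

Consequently, any bound of the form $Q\le(\mu+Q)/4+a$ yields

$$\mu\le6Pe^{-\iota/2}+2a.\tag{26}$$

*Arbitrary splittings.* By (18) and Lemma 4,

$$Q_1\le\eta L\sum_{t<n}(N_t+N_t')\le24\beta^2P.$$

Now (25) and (26) give (23).

*Finite $M$.* Each $\varphi=\nabla f_i$ satisfies

$$|\varphi(p)-\varphi(q)-\varphi(p')+\varphi(q')|\le L|p-q-p'+q'|+M|p'-q'||q-q'|.\tag{27}$$

To see this, add and subtract $\varphi(q+p'-q')$.

Let $\hat X_t,\hat Y_t,\hat N_t$ be the quantities $X_t,Y_t,N_t$ computed from the difference of the two runs. Apply (27) with $(p,q)=(x_i^t,\bar x^t)$. This gives

$$G_i^t-G_i'^t=\nabla f_i(\bar x^t)-\nabla f_i(\bar x'^t)+\omega_i^t,\qquad\|\boldsymbol\omega^t\|\le L\hat X_t+MN'_t|u_t|,$$

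where $\bar\omega^t=\zeta_t-\zeta'_t$.

Next apply (27) with $(p,q)=(\bar x^{t+1},\bar x^t)$. Together, the two estimates show that $\hat X,\hat Y$ satisfy (20) with $\ell_t$ replaced by

$$\hat\ell_t=|u_{t+1}-u_t|+\frac ML\Big((\ell'_t+N'_t)|u_t|+N'_{t+1}|u_{t+1}|\Big).$$

So $\hat N_{t+1}\le(1-g/4)\hat N_t+2\beta\hat\ell_t$, with $\hat N_0\le2\nu$. Multiplying by $\Lambda^{-t-1}$ and summing gives

$$\eta L\sum_{t<n}\Lambda^{-t}\hat N_t\le8\beta\nu+8\beta^2\sum_{t<n}\Lambda^{-t-1}\hat\ell_t.$$

We have $\sum_{t<n}\ell'_t\le P$ and $\sum_{t\le n}N'_t\le12\beta P/g\le P$. With $V=\sum_{t<n}\Lambda^{-t}|u_{t+1}-u_t|$, the first bound of (25) gives

$$Q_1\le8\beta\nu+8\beta^2V+36\beta^2\frac{MP}L(\mu+Q).\tag{28}$$

It remains to bound $V$. Treating the negative and positive eigenvalues of $H$ separately,

$$\Lambda^{-j}\|\eta H(I-\eta H)^j\|\le\eta\lambda+\min\{\eta L,\ 1/(j+1)\}.$$

The sum over $j<n$ is at most $2\iota+2+\log(2\iota\kappa)\le3\iota$. Insert the unrolled recursion into $u_{t+1}-u_t=b_t-\eta Hu_t$. This gives

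$$V\le Q+3\iota(\mu+Q)\le4\iota(\mu+Q).$$

The coefficient of $\mu+Q$ in (28) is therefore at most $32\beta^2\iota+36L_2P/\gamma=O(c_0)$. Thus $Q\le(\mu+Q)/4+8\beta\nu$, and (26) gives (24). ∎

*Proof of Theorem 2.* Let $\mathcal S$ be the set of perturbations for which some state with $N_0\le\nu$ produces a stuck run. For fixed $(\mathbf x^0_\perp,\mathbf y^0_\perp)$, the quantity $E_n$ is continuous in $\xi$. So $\mathcal S$ is relatively open in the ball, and hence measurable.

By Lemma 5, every line parallel to $v$ meets $\mathcal S$ in a set of diameter at most $\mu_*$. If $D=d$, take $\mu_*$ to be the right side of (23). Otherwise, (5) implies $\beta^2\le LL_2/(\gamma M)$, and we take the right side of (24).

The ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is at most $\sqrt d$. By Fubini's theorem, $\Pr(\xi\in\mathcal S)\le\mu_*\sqrt d/R$.

Since $P/R=100\iota$, the first term of $\mu_*$ contributes $600\iota e^{-\iota/2}\sqrt d\le\delta/2$. The second contributes $4800\iota\beta^2\sqrt d\le\delta/2$ in the first case, and $320\beta^2\delta\le\delta/2$ in the second. For $\xi\notin\mathcal S$,

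$$f(\bar x^T)\le\Phi_T\le\Phi_n\le f(\tilde x)-\lambda S^2\le f(\tilde x)-B.\tag{29}$$

This proves the theorem. ∎

### 8.4 Convergence rate

*Proof of Theorem 4.* Let $\tilde x_j$ be the average before the $j$-th perturbation. Let $\Delta_j=f(\tilde x_j)-\Phi_T$, with $\Phi_T$ evaluated in epoch $j$. If the third step of the epoch starts with $N_0\le\nu$, then (21) for stuck runs and the definition of $E_n$ for the others give

$$\Delta_j\ge-\lambda S^2/100.\tag{30}$$

*Choice of $K$.* Inductively, (30) gives $8\beta LN^2\le\Delta+JLS^2$ at the end of every epoch. The perturbation adds at most $2\beta R$ to $N$. A round with stepsize zero preserves $\bar x$. By the computation following (20), it also contracts $N$ by the factor $1-g/4$. Thus $K=\tilde O(1/g)$ rounds restore $N_0\le\nu$.

*Most epochs are good.* Call epoch $j$ *good* if $\lambda_{\min}(\nabla^2f(\tilde x_j))>-\gamma$ and $\Delta_j<B$.

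If the curvature condition fails, (29) and (30) show that the conditional expectation of $\Delta_j+B/100$ is at least $B/2$. If it holds, then $\lambda=\gamma$. In that case $\Delta_j+B/100$ is nonnegative, and it is at least $B$ unless the epoch is good. Hence

$$\mathbb E[\Delta_j]+B/100\ge(B/2)\Pr(\text{epoch }j\text{ is not good}).$$

Since $\Phi_T\ge f(\tilde x_{j+1})$, we have $\sum_j\Delta_j\le\Delta$. A random epoch therefore fails to be good with probability at most $2\Delta/(JB)+1/50\le0.04$.

*Good epochs give good outputs.* A good epoch is stuck, with $n=T$. By Lemma 4, all its averages satisfy

$$\nabla^2f(\bar x^t)\succeq-(\gamma+2L_2P)I\succeq-2\gamma I.$$

By (22), $E_{\lceil T/2\rceil}\le3B$. For the randomly selected time $t$, inequality (19) then gives

$$\mathbb E\big(|\bar y^t|+LN_t\big)^2\le\frac{27B}{\eta T}\le3\gamma^2S^2.$$

By Markov's inequality, $|\bar y^t|+LN_t\le8\gamma S\le\epsilon$ with probability at least $0.95$. In that case $|\nabla f(\bar x^t)|\le\epsilon$, and $\tilde O(1/g)$ gossip rounds reduce the consensus error to $\rho$ without changing the average.

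The total failure probability is at most $0.09$. The number of rounds is

$$J(T+K)+\tilde O(1/g)=\tilde O\big(\Delta/(\eta\epsilon^2)\big),$$

and equality in (5) gives the stated bound. ∎
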